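\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\nat}{\mathbb{N}}

\begin{document}

\begin{frontmatter}

\title{Convergence of dynamic asynchronous iterations by a single induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a dynamic asynchronous iteration, the participating nodes and the function they compute may change from one epoch to the next. Daggitt \& Griffin proved that if the functions form a dynamic asynchronously contracting operator (ACO) over a valid set of initial states, then the iteration settles at a fixed point in any epoch that is covered by the ACO conditions and contains enough pseudocycles. Their proof tracks both node states and messages in flight, using five auxiliary definitions and eight lemmas. We prove the same theorem by one induction on time, with no auxiliary definitions, no lemmas and no invariant on messages. We also shorten the reduction of their metric conditions to the ACO conditions.
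\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a function $F$ on a product $S = S_1 \times \dots \times S_n$, and suppose that $n$ nodes try to find its fixed point together. Node $i$ stores the $i^{th}$ component of the state. From time to time it recomputes that component from the values it has received from the other nodes, which may be out of date. Such an iteration is called \emph{asynchronous}. It is \emph{static} if the function and the nodes are fixed, and \emph{dynamic} if they can change, as they do in a routing protocol.

Daggitt \& Griffin~\cite{DG} gave a model of the dynamic case, in which time is divided into \emph{epochs} and a message may outlive both its epoch and its sender. Their main theorem~\cite[Theorem~3]{DG} concerns functions that satisfy the \emph{dynamic ACO} conditions, under which the state is driven through a sequence of boxes ending in a single point. It says that, from a valid set of initial states, the iteration reaches that point in any epoch to which the conditions apply, once enough \emph{pseudocycles} have passed. The model also appears in Daggitt's thesis~\cite{thesis}, and the theorem underlies later work on routing~\cite{routing}. As far as we know, theirs is the only proof so far.

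That proof works forwards. It records which box contains each node's state, which box contains the messages the node has yet to receive, and whether any of those messages carry data from departed nodes. It then shows how these properties persist and improve.

This paper works backwards instead. The state of a node is whatever it computed when it last activated. After a pseudocycle, the inputs to that computation are components of earlier states \emph{of the same epoch}, so an induction hypothesis about states already says everything that is needed about them. As a result, one induction on time proves the theorem, with the original hypotheses and the original number of pseudocycles.

Section~\ref{sec:static} credits the ideas that we take from the static theory. Section~\ref{sec:dynamic} gives the dynamic model and its notion of correctness. Section~\ref{sec:results} proves the main theorem and then its metric counterpart, without assuming any earlier result. Section~\ref{sec:comparison} compares the proofs, and Section~\ref{sec:conclusion} concludes. Numbered references to~\cite{DG} follow its arXiv version.

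\section{Static asynchronous iterations}
\label{sec:static}

The use of boxes to prove asynchronous convergence goes back to Bertsekas~\cite{B83}; see also Bertsekas \& Tsitsiklis~\cite[Section~6.2]{BT} and the survey of Frommer \& Szyld~\cite{FS}. \"Uresin \& Dubois~\cite{UD} developed the theory for discrete data. Daggitt, Zmigrod \& Griffin~\cite{DZG} relaxed their conditions and allowed schedules that are well behaved only for a finite time. Gurney~\cite{G} obtained boxes as the balls of an ultrametric around the fixed point.

The classical argument first shows that the iteration stays in the initial box. It then inducts on the index of the box, each time waiting until old data has expired and every node has updated. These waiting periods are the pseudocycles of the ACO literature and the macro-iterations that originate with Miellou~\cite{M}; El~Baz~\cite{EB} gives their history. In particular, it is a classical observation that after such a period every component was computed from data no older than the start of the period. Our induction step rests on this observation, and we do not claim it as new.

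The static theorem does not apply to an epoch as it stands. At the start of an epoch a node may read values from any earlier time, including values of nodes that have since left, and the dynamic conditions promise no progress on such inputs. Our contribution is to show that this difficulty needs no machinery of its own. The induction below never applies the progress condition to such an input.

\section{Dynamic asynchronous iterations}
\label{sec:dynamic}

The definitions in this section are those of~\cite{DG}, subject to two points of interpretation given at the end.

\subsection{Model}

Let $V = \{1,\dots,n\}$ be the set of nodes, and let times and epochs be natural numbers. A state $\bot \in S$ is fixed, whose component $\bot_i$ is held by node $i$ whenever it is not participating. Each \emph{configuration} $(e,p)$, consisting of an epoch $e$ and a set of participants $p \subseteq V$, has a function $F^{ep} : S \to S$.

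A \emph{box} is a set of the form $Y_1 \times \dots \times Y_n$ with $Y_i \subseteq S_i$. An intersection of boxes is a box, and if each component of a state $y$ is taken from some member of a box, then $y$ lies in that box.

\begin{definition}[Dynamic schedule]
A schedule $(\alpha,\beta,\eta,\pi)$ specifies the set $\alpha(t) \subseteq V$ of nodes that activate at time $t$, the time $\beta(t,i,j)$ at which node $j$ sent the value that node $i$ uses at time $t$, the epoch $\eta(t)$ of time $t$, and the set $\pi(e) \subseteq V$ of participants in epoch $e$. It satisfies:
\begin{enumerate}[label=(DS\arabic*),leftmargin=1.5cm]
\item $\beta(t,i,j) < t$ for all $t > 0$ and all $i,j \in V$. \label{DS1}
\item $\eta$ is non-decreasing. \label{DS2}
\end{enumerate}
We write $\rho(t) = \pi(\eta(t))$ and $F^t = F^{\eta(t)\rho(t)}$.
\end{definition}

\begin{definition}[Dynamic asynchronous state function]
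For a schedule and a starting state $x$, the state $\delta^t(x)$ at time $t$ has components
\[
\delta^t_i(x) =
\begin{cases}
\bot_i & \text{if } i \notin \rho(t), \\
x_i & \text{else if } t = 0 \text{ or } i \notin \rho(t-1), \\
\delta^{t-1}_i(x) & \text{else if } i \notin \alpha(t), \\
F^t_i\bigl(\delta^{\beta(t,i,1)}_1(x), \dots, \delta^{\beta(t,i,n)}_n(x)\bigr) & \text{otherwise.}
\end{cases}
\]
\end{definition}

\subsection{Correctness}

During a pseudocycle, each participant first stops using old data and then activates.

\begin{definition}[Dynamic pseudocycle]
An interval $[s,s']$ with $\eta(s) = \eta(s')$ is a pseudocycle if for each $i \in \rho(s)$ there is a time $r \in [s,s']$ such that:
\begin{enumerate}[label=(P\arabic*),leftmargin=1.5cm]
\item $\beta(u,i,j) \geq s$ for all $u \geq r$ and all $j \in V$. \label{P1}
\item $i \in \alpha(u)$ for some positive time $u \in [r,s']$. \label{P2}
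\end{enumerate}
An interval \emph{contains $k$ pseudocycles} if it has $k$ subintervals that are pseudocycles, each ending no later than the next begins.
\end{definition}

\begin{definition}[Convergent iteration]
The iteration is convergent over a box $X$ and a set of configurations $C$ if, for each $(e,p) \in C$, there are a fixed point $x^*_{ep}$ of $F^{ep}$ and a number $k^*_{ep}$ with the following property. For every $x \in X$, every schedule with $\pi(e) = p$, and all times $t_1 \leq t_2 \leq t_3$ in epoch $e$, if $[t_1,t_2]$ contains $k^*_{ep}$ pseudocycles then $\delta^{t_3}(x) = x^*_{ep}$.
\end{definition}

We have made two points explicit. Firstly, $t_1$ and $t_2$ lie in the same epoch. This is not printed in~\cite[Definition~14]{DG}, but the discussion and the proof there assume it.

Secondly, \ref{P2} disregards activations at time $0$, as does $\delta$. The proof of~\cite[Lemma~6]{DG} uses the stricter convention $u > r$, so our definition covers every pseudocycle used there. If one nevertheless counts activations at time $0$, and takes pseudocycles to be disjoint as in~\cite{DG}, then only the first pseudocycle is affected. Discarding it gives convergence under that reading too, with $k^*_{ep}+1$ in place of $k^*_{ep}$.

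\section{Results}
\label{sec:results}

Both sets of conditions in~\cite{DG} refer to the following two notions.

\begin{definition}[Accordant states]
The states accordant with $p \subseteq V$ form the box
\[
A^p = \{ y \in S : y_i = \bot_i \text{ for all } i \notin p \}.
\]
\end{definition}

\begin{definition}[Valid set of initial states]
A box $X$ is valid if $\bot \in X$ and $F^{ep}(X) \subseteq X$ for all $e$ and $p$.
\end{definition}

\subsection{Dynamic ACO implies convergent}

\begin{definition}[Dynamic ACO]
The family $F$ is a dynamic ACO over a box $X$ and a set of configurations $C$ if each $(e,p) \in C$ has boxes $B(k) = B_1(k) \times \dots \times B_n(k)$, for $k \in \nat$, such that:
\begin{enumerate}[label=(DA\arabic*),leftmargin=1.5cm]
\item $X \subseteq B(0)$. \label{DA1}
\item $\bot_i \in B_i(k)$ for all $i \notin p$ and all $k$. \label{DA2}
\item $F^{ep}\bigl(X \cap A^p \cap B(k)\bigr) \subseteq B(k+1)$ for all $k$. \label{DA3}
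\item There are $k^* \in \nat$ and $x^* \in X$ with $B(k) = \{x^*\}$ for all $k \geq k^*$. \label{DA4}
\end{enumerate}
\end{definition}

The boxes, $k^*$ and $x^*$ all depend on $(e,p)$. The boxes need not be nested, and nothing beyond the validity of $X$ is assumed about configurations outside $C$.

\begin{theorem}
\label{thm:aco}
Let $X$ be valid and let $F$ be a dynamic ACO over $X$ and $C$. Then the iteration is convergent over $X$ and $C$, with the $x^*$ and $k^*$ of \ref{DA4}.
\end{theorem}

\begin{proof}
Fix $(e,p) \in C$. By \ref{DA2} and \ref{DA4}, $x^* \in X \cap A^p \cap B(k^*)$. Hence $F^{ep}(x^*) \in B(k^*+1) = \{x^*\}$ by \ref{DA3}, so $x^*$ is a fixed point.

Fix $x \in X$, a schedule with $\pi(e) = p$ and a time $t_1$ in epoch $e$, and write $\delta^t$ for $\delta^t(x)$. We show by strong induction on $t$ that:
\begin{enumerate}[label=(\alph*)]
\item $\delta^t \in X$;
\item for all $k$, if $\eta(t) = e$ and $[t_1,t]$ contains $k$ pseudocycles, then $\delta^t \in B(k)$.
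\end{enumerate}
The theorem is (b) with $t = t_3$ and $k = k^*$.

Each $\delta^t_i$ is the $i^{th}$ component of $\bot$, of $x$, of $\delta^{t-1}$, or of $F^t$ applied to components of earlier states. The earlier states lie in the valid box $X$, so (a) holds. By \ref{DA1}, so does (b) for $k = 0$.

Now let $k \geq 1$ in (b), and let $[s,s']$ be the last of the $k$ pseudocycles. By \ref{DS2}, all of $[s,t]$ lies in epoch $e$. If $i \notin p$ then $\delta^t_i = \bot_i \in B_i(k)$ by \ref{DA2}. If $i \in p$, let $a \leq t$ be the last time at which $i$ activated, and put $b_j = \beta(a,i,j)$. Then \ref{P2}, \ref{P1} and \ref{DS1} give
\[
s \leq b_j < a \leq t \qquad \text{for all } j \in V.
\]
In particular $i$ participates throughout $[a-1,t]$, and so
\[
\delta^t_i = \delta^a_i = F^{ep}_i(y), \qquad \text{where } y = \bigl(\delta^{b_1}_1, \dots, \delta^{b_n}_n\bigr).
\]
Each $b_j$ lies in epoch $e$, and $[t_1,b_j]$ contains the first $k-1$ pseudocycles. Thus $\delta^{b_j}$ lies in $A^p$ by the definition of $\delta$, and in $X \cap B(k-1)$ by the induction hypothesis. As $X \cap A^p \cap B(k-1)$ is a box, it also contains $y$. Therefore $\delta^t_i \in B_i(k)$ by \ref{DA3}.
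\end{proof}

\subsection{Dynamic AMCO implies convergent}

The second set of conditions in~\cite{DG}, those for an asynchronously metrically contracting operator (AMCO), uses distances in place of boxes. As in the proof given there, the distances are natural numbers and are measured between components.

\begin{definition}[Dynamic AMCO]
The family $F$ is a dynamic AMCO over a box $X$ and a set of configurations $C$ if each $(e,p) \in C$ has functions $d_i : S_i \times S_i \to \nat$, for $i \in V$, with the following properties. Write $G = F^{ep}$, $Y = X \cap A^p$ and $D(y,z) = \max_{i \in p} d_i(y_i,z_i)$, where an empty maximum is $0$.
\begin{enumerate}[label=(DU\arabic*),leftmargin=1.5cm]
\item $d_i(u,v) = 0$ if and only if $u = v$. \label{DU1}
\item Each $d_i$ is bounded. \label{DU2}
\item If $y \in Y$ and $G(y) \neq y$, then $D(G(y),G^2(y)) < D(y,G(y))$. \label{DU3}
\item If $y \in Y$, $G(z) = z$ and $y \neq z$, then $D(z,G(y)) < D(z,y)$. \label{DU4}
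\item $G(Y) \subseteq A^p$. \label{DU5}
\end{enumerate}
\end{definition}

Following~\cite{G,DG}, we take the boxes to be balls around a fixed point. The construction in~\cite{DG} has three cases, but one formula is enough.

\begin{theorem}
\label{thm:reduction}
Let $X$ be valid. Every dynamic AMCO over $X$ and $C$ is a dynamic ACO over $X$ and $C$.
\end{theorem}

\begin{proof}
Fix $(e,p) \in C$. By validity and \ref{DU5}, $\bot \in Y$ and $G(Y) \subseteq Y$. Choose $x^* \in Y$ to minimise $D(x^*,G(x^*))$. Then $G(x^*) = x^*$, since otherwise $G(x^*)$ would give a smaller value by \ref{DU3}. Using \ref{DU2}, let $k^*$ bound all the $d_i$, and set
\[
B_i(k) = \{ u \in S_i : d_i(x^*_i,u) \leq \max(k^*-k,\,0) \}.
\]
Then $B(0) = S$. By \ref{DU1}, every $B(k)$ contains $x^*$, and $B(k) = \{x^*\}$ for $k \geq k^*$. As $x^* \in X \cap A^p$, this gives \ref{DA1}, \ref{DA2} and \ref{DA4}.

For \ref{DA3}, let $y \in Y \cap B(k)$. If $y = x^*$ then $G(y) = x^* \in B(k+1)$. Otherwise \ref{DU4} gives
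\[
D(x^*,G(y)) < D(x^*,y) \leq \max(k^*-k,\,0).
\]
Distances are natural numbers, so $G_i(y) \in B_i(k+1)$ for $i \in p$. For $i \notin p$ we have $G_i(y) = \bot_i \in B_i(k+1)$ by \ref{DU5} and \ref{DA2}.
\end{proof}

\begin{theorem}
Let $X$ be valid and let $F$ be a dynamic AMCO over $X$ and $C$. Then the iteration is convergent over $X$ and $C$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:reduction} and then Theorem~\ref{thm:aco}.
\end{proof}

\section{Comparison with the original proof}
\label{sec:comparison}

The table compares the two proofs of Theorem~\ref{thm:aco}, counting only what comes after the definitions needed to state it.

\begin{center}
\begin{tabular}{lcc}
\hline
 & Proof in~\cite{DG} & This paper \\
\hline
Auxiliary definitions & 5 & 0 \\
Lemmas & 8 & 0 \\
Inductions on time & 3 & 1 \\
Inductions on the number of pseudocycles & 1 & 0 \\
Invariants on messages & 2 & 0 \\
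\hline
\end{tabular}
\end{center}

The closure argument~\cite[Lemmas~1--3]{DG} survives as part (a) of our induction, and is needed because \ref{DA3} applies only inside $X$. The rest of the saving has three sources.

\begin{itemize}
\item \emph{Stability is never proved.} Lemmas~4 and~5 of~\cite{DG} show that states and messages stay in a box once they have entered it. We look at the last activation before an arbitrary time $t$, so entering a box and staying in it are the same statement. No induction over the intervening activations, as in Lemmas~4 and~6 there, is required.

\item \emph{Messages are never tracked.} Lemmas~7 and~8 of~\cite{DG} pass information from states to future messages and back again. For us a message is a component of an earlier state, which the strong induction hypothesis already covers.

\item \emph{Accordance is never maintained.} The inequality $s \leq b_j < t$ puts every relevant input inside the current epoch, where each state is accordant by definition. Messages from earlier epochs are only ever required to lie in $X$.
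\end{itemize}

The results of~\cite{DG} have been formalised in Agda. The proofs in this paper have not been machine-checked.

\section{Conclusion}
\label{sec:conclusion}

The dynamic ACO theorem follows from one induction on time, whose hypothesis mentions only the states of the nodes. The dynamic AMCO theorem then follows from one family of balls.

The induction uses \ref{P1} only at times inside the epoch, and it does not use \ref{DA4}. So for a valid $X$ and any boxes satisfying \ref{DA1}--\ref{DA3}, the state lies in $B(k)$ from the end of the $k^{th}$ pseudocycle until the end of the epoch, even if the boxes never shrink to a point. We have not addressed the question, raised in~\cite{DG}, of whether the dynamic ACO conditions are necessary when $S$ is finite.

\end{document}
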